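# STABLE AND UNSTABLE INTERCHANGES IN STRONG RANK-REVEALING QR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Gu and Eisenstat reach a strong rank-revealing QR factorization of rank $k$ through column interchanges that each increase a determinant by a factor greater than $f\ge1$. They leave open which interchange to make. It is shown that, in exact arithmetic, this choice governs the growth of the quantity $\rho$ that bounds the coefficients and the singular value errors of the intermediate factorizations. For every matrix, the interchanges in their incremental algorithm can be chosen so that $\rho\le100k^4f$ throughout. The proof is probabilistic and does not give a polynomial-time rule. The greedy choice has no polynomial bound: its worst case within $\tau$ interchanges is $f\tau^{(1/8+o(1))\log_2\tau}$. With an arbitrary choice the worst case is $f\tau^{\tau/2+o(\tau)}$ for infinitely many $\tau$.

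**Key words.** rank-revealing factorization, local maximum volume, growth factor, stable polynomial

**AMS subject classifications.** 65F25, 15A23, 65F35, 60C05

## 1. Introduction

Let $M\in\mathbf R^{m\times n}$ and $1\le k<n$, and let

$$M\Pi=Q\begin{pmatrix}A_k&B_k\\&C_k\end{pmatrix}\tag{1}$$

be a partial QR factorization in which the $k\times k$ triangular block $A_k$ has positive diagonal. Write $1/\omega_i$ for the 2-norm of row $i$ of $A_k^{-1}$ and $\gamma_j$ for that of column $j$ of $C_k$, and set

$$\rho_{ij}=\sqrt{(A_k^{-1}B_k)_{ij}^2+(\gamma_j/\omega_i)^2},\qquad \rho=\max_{i,j}\rho_{ij}.\tag{2}$$

Gu and Eisenstat [7, Lem. 3.1, Thm. 3.2] proved two facts. First, interchanging columns $i$ and $k+j$ multiplies $\det(A_k)$ by $\rho_{ij}$, which we call the *gain*. Second,

$$\sigma_i(A_k)\ge\sigma_i(M)/q,\qquad\sigma_j(C_k)\le q\,\sigma_{k+j}(M),\qquad q=\sqrt{1+\rho^2k(n-k)}.\tag{3}$$

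Thus (1) is a strong rank-revealing QR (RRQR) factorization whenever $\rho$ is polynomially bounded. Damle, Glas, Townsend, and Yu [4] proved a converse.

**1.1. The interchange loop.** Given $f\ge1$, the algorithms in [7] are built on the following loop, as is the maxvol algorithm [6].

ALGORITHM 1. The interchange loop.

> **while** some pair $(i,j)$ is admissible **do**
> &emsp;Choose one, interchange columns $i$ and $k+j$, and restore the form (1);
> **endwhile**;

In the *fixed-rank algorithm* [7, Alg. 4], a pair is admissible if $\rho_{ij}>f$. In the *incremental algorithm* [7, Alg. 5], it is admissible if $\max\{|(A_k^{-1}B_k)_{ij}|,\gamma_j/\omega_i\}>f$. The incremental algorithm starts from $k=0$ and alternates the loop with single steps of QR with column pivoting. It always enters the loop with $\rho\le\sqrt6f$ [7, Remark 2].

We call an interchange *greedy* if it maximizes the quantity that is compared with $f$. In both algorithms a greedy interchange has gain at least $\rho/\sqrt2$.

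Let $\rho_t$ be the value of $\rho$ after $t$ interchanges in one execution of the loop. The stability analysis of the incremental algorithm rests on the estimate [7, Thm. 5.2]

$$\rho_\tau\le f\,\tau^{\frac14\ln\tau+O(1)},\tag{4}$$

obtained by Wilkinson's method [14]. This bound is not polynomial, and its proof assumes gains of at least $\rho/\sqrt2$, which the algorithm does not require. So we ask: *must the path to a strong RRQR factorization ever leave the class of strong RRQR factorizations?*

**1.2. Three kinds of growth.** The answer is that it need not, but that the natural paths can. For every $M$, the interchanges in the incremental algorithm can be chosen so that

$$\rho_t\le100\,k^4f\quad\text{for all }t\tag{5}$$

(Theorem 3.4). The bound does not depend on $m$ or $n$, and by (3) every intermediate factorization is then a strong RRQR factorization. This is an existence theorem. We do not know how to find these interchanges in polynomial time.

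With greedy interchanges, the largest possible value of $\rho$ within $\tau$ interchanges is

$$f\,\tau^{\frac18\log_2\tau+O(\log\log\tau)}\tag{6}$$

(Theorems 4.3 and 5.5). Hence the form of (4) is correct, but its constant $1/4$ should be $1/(8\ln2)\approx0.180$.

With arbitrary admissible interchanges, the largest possible value for $\tau=2^\ell-1$ is

$$f\,\tau^{\tau/2+o(\tau)}\tag{7}$$

(Theorems 4.1 and 5.2). Hence (4) is false without a restriction on the choice.

The lower bounds in (6) and (7) hold for every $f\ge1$, on matrices of order $O(\tau\log2f)$. They are asymptotic and say nothing about typical matrices.

The closest earlier work concerns Gaussian elimination. Bisain, Edelman, and Urschel [2] lowered Wilkinson's bound for complete pivoting to $n^{0.2079\ln n+0.91}$. We use their idea that a Schur complement is a low-rank modification of an earlier one. Shah and Urschel [12] proved that complete pivoting can have quasi-polynomial growth, and that every nonsingular matrix has a row permutation with polynomial growth. Our construction in §5 shares with theirs the use of random orthogonal matrices, a leading block with large pivots, and simultaneous control of norms and entries.

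These results do not apply directly to Algorithm 1. There a column may move many times, every gain must exceed $f$, and $\rho$ involves more than a Schur complement. We know of no earlier superpolynomial lower bound for $\rho_t$, and of no polynomial upper bound under any choice of interchanges.

**1.3. Overview.** In §2 we attach to each factorization a list of numbers that interlace under interchanges. In §3 we prove (5). In §4 we prove the upper bounds in (6) and (7), and in §5 the lower bounds. In §6 we discuss extensions and open questions.

**1.4. Notation.** For a set $S$ of column indices, $M_S$ is the corresponding submatrix and $v(S)=\det(M_S^TM_S)^{1/2}$ is its volume. If $S$ indexes the first $k$ columns of $M\Pi$, then $v(S)=\det(A_k)$, and we write $\rho(S)$ for (2). Two $k$-sets $S,S'$ are at *distance* $|S'\setminus S|$, and are *neighbors* if this is 1. Thus $\rho(S)$ is the maximum of $v(S')/v(S)$ over the neighbors $S'$ of $S$.

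Unmarked norms are 2-norms, and implied constants are absolute. All arithmetic is exact.

## 2. The interchange spectrum

Suppose that $K\subset\Omega$ are sets of columns with $v(K)>0$. Discard the columns outside $\Omega$, and project those in $\Omega\setminus K$ orthogonally to those in $K$. For $K\subseteq S\subseteq\Omega$, the new volume of $S\setminus K$ is $v(S)/v(K)$, so gains are unchanged. We call this *restricting to* $[K,\Omega]$.

For a $k$-set $S$ with $v(S)>0$, let

$$p_S(x)=\sum_{|S'|=k}\frac{v(S')^2}{v(S)^2}\,x^{|S'\setminus S|}=\sum_{d=0}^ke_d(S)\,x^d.$$

In particular, $e_1(S)=\sum_{i,j}\rho_{ij}^2$. We study $p_S$ through the polynomial

$$F(z)=\sum_{|S|=k}v(S)^2\prod_{a\in S}z_a.$$

It is known that $F$ is *stable*, that is, nonzero when every $z_a$ lies in the open upper half-plane $\mathbf H$ (see [1, 3]). Here is a proof. We may assume that $M$ has full row rank $m\ge k$. The eigenvalues $\zeta_i$ of $M\operatorname{diag}(z)M^T$ then lie in $\mathbf H$, and $F(z)$ is their $k$th elementary symmetric function. Up to a nonzero factor, this is the value at $0$ of the $(m-k)$th derivative of $\prod_i(t+\zeta_i)$. It is nonzero by the Gauss–Lucas theorem.

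LEMMA 2.1. *If $v(S)>0$, then*

$$p_S(x)=\prod_{j=1}^k(1+\lambda_j(S)x),\qquad\lambda_1(S)\ge\dots\ge\lambda_k(S)\ge0.$$

*If $S'$ is a neighbor of $S$ with $v(S')>0$, then $\lambda_{j+1}(S')\le\lambda_j(S)$ for $1\le j<k$.*

*Proof.* Let $z^S$ be the point with coordinates $y$ on $S$ and $x$ elsewhere. Then $F(z^S)=v(S)^2y^kp_S(x/y)$. Every complex number outside $(-\infty,0]$ is a quotient of two points of $\mathbf H$, and $p_S(0)=1$. So the zeros of $p_S$ are negative, which is the first claim.

Since $\mathbf H^n$ is convex, $F$ has a continuous argument there with $\arg F(\mathrm i,\dots,\mathrm i)=k\pi/2$. By continuity in $x,y\in\mathbf H$,

$$\arg F(z^S)=\sum_{j=1}^k\operatorname{Arg}\,(y+\lambda_j(S)x).$$

Take $y=1+\mathrm i\epsilon$ and $x=-\theta+\mathrm i\epsilon$ with $\theta>0$. For all but finitely many $\theta$, the right-hand side tends to $\pi\,\#\{j:\lambda_j(S)>1/\theta\}$ as $\epsilon\to0$.

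In each single variable $F$ is affine and has no zero in $\mathbf H$. Hence moving one coordinate horizontally from $y$ to $x$ increases $\arg F$ by an amount in $[0,\pi)$. We pass from $z^S$ to $z^{S'}$ by one such move and one reverse move. The counts for $S$ and $S'$ therefore differ by at most 1, which is the second claim. □

When $C_k=0$, the $\lambda_j(S)$ are the squared singular values of $A_k^{-1}B_k$. In general they give the following form of Hadamard's inequality (cf. [7, Lem. 5.1]).

COROLLARY 2.2. *If $v(S)>0$ and $S'$ is at distance $d\ge1$ from $S$, then*

$$v(S')\le\big(\sqrt d\,\rho(S)\big)^d\,v(S).\tag{8}$$

*If $\rho(S)\ge1$, a greedy interchange multiplies $\rho$ by at most $2\sqrt2$.*

*Proof.* Restrict to $[S\cap S',S\cup S']$. Then

$$v(S')^2/v(S)^2=\lambda_1\cdots\lambda_d\le(e_1/d)^d,\qquad e_1\le d^2\rho(S)^2.$$

For the second claim, the new set has volume at least $\rho(S)v(S)/\sqrt2$. Its neighbors are within distance 2 of $S$, so their volumes are at most $2\rho(S)^2v(S)$. □

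## 3. The existence of a stable sequence of interchanges

The plan is to make up to $k$ interchanges at a time, passing through sets that are random samples weighted by squared volume. Such a set is unlikely to have a neighbor of much larger volume, except farther from the starting set.

We first remove the dependence on $n$. Fix a $k$-set $S^*$ of maximum volume. Let $\Psi(S)$ be the sum of the squared gains of those interchanges at $S$ that bring in a column of $S^*$. The next lemma is a form of the core-set property of Mahabadi, Indyk, Oveis Gharan, and Rezaei [10].

LEMMA 3.1. *If $v(S)>0$, then*

$$\Psi(S)\le k^2\rho(S)^2\qquad\text{and}\qquad\rho(S)^2\le4k\,(1+\Psi(S)).$$

*Proof.* The sum $\Psi(S)$ has at most $k^2$ terms, which gives the first inequality.

Fix $a\in S$, and let $P$ project onto the orthogonal complement of the columns in $S\setminus\{a\}$. Replacing $a$ by $c$ has gain $\|PM_c\|/\|PM_a\|$. Write $M_c=M_{S^*}u+w$ with $w$ orthogonal to the range of $M_{S^*}$. No gain at $S^*$ exceeds 1, so (2) applied at $S^*$ gives

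$$\|u\|\le\sqrt k\qquad\text{and}\qquad\|w\|\le\min_i\omega_i\le\sqrt k\,\sigma_k(M_{S^*}).$$

Since $I-P$ has rank $k-1$, we have $\sigma_k(M_{S^*})\le\|PM_{S^*}\|$. Hence $\|PM_c\|\le2\sqrt k\,\|PM_{S^*}\|_F$. Finally, $\|PM_{S^*}\|_F^2\le(1+\Psi(S))\|PM_a\|^2$. □

Now fix $S_0$ with $v(S_0)>0$, and keep only the columns in $\Omega=S_0\cup S^*$. Write $e_d=e_d(S_0)$ for this smaller matrix, and let $\bar d\le k$ be the degree of $p_{S_0}$. By Lemma 2.1, $e_0,\dots,e_{\bar d}$ are positive. For $d\le\bar d$, let $\mu_d$ be the distribution proportional to $v(S)^2$ on the $k$-subsets of $\Omega$ at distance $d$ from $S_0$.

A distribution on subsets is *strongly Rayleigh* if its generating polynomial is stable. We use the following results of Borcea, Brändén, and Liggett [3, Thms. 4.9 and 4.19], which extend results of Lyons [9] on determinantal measures.

* The class is closed under taking marginals and under conditioning on the values of coordinates.
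* Increasing functions of disjoint sets of coordinates are nonpositively correlated.
* If the sizes $s-1$ and $s$ both have positive probability, then the distribution conditioned on size $s$ stochastically dominates the one conditioned on size $s-1$.

By Strassen's theorem [13], stochastic domination yields a coupling in which one set contains the other.

LEMMA 3.2. *There is a random sequence $S_0,S_1,\dots,S_{\bar d}$ in which $S_d$ has distribution $\mu_d$ and consecutive sets are neighbors.*

*Proof.* It suffices to couple $\mu_d$ with $\mu_{d+1}$, since the couplings can be joined into a Markov chain. The distribution $\mu$ proportional to $v(S)^2$ on all $k$-subsets of $\Omega$ is strongly Rayleigh, and so is the distribution of $S\cap S_0$ under $\mu$. Conditioning the latter on the sizes $k-d$ and $k-d-1$, we can arrange that

$$S_d\cap S_0=K\qquad\text{and}\qquad S_{d+1}\cap S_0=K\setminus\{a\}$$

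for a random set $K$ and some $a\in K$.

Given $K$ and $a$, condition $\mu$ on $S\cap(S_0\setminus\{a\})=K\setminus\{a\}$. The event $a\in S$ is then nonpositively correlated with every increasing function of $S\setminus S_0$. So the distribution of $S\setminus S_0$ given $a\notin S$ dominates its distribution given $a\in S$. We can therefore also arrange that $S_d\setminus S_0\subset S_{d+1}\setminus S_0$. These two sets have sizes $d$ and $d+1$. □

LEMMA 3.3. *If $\Psi(S_0)\ge8k^2f^2$, then there are $r$ successive interchanges $S_0\to S_1\to\dots\to S_r$, with $1\le r\le k$ and with all gains greater than $\sqrt2f$, such that*

$$\Psi(S_r)\le40k^5f^2\qquad\text{and}\qquad\Psi(S_d)\le8k^2\,\Psi(S_0),\quad1\le d\le r.$$

*Proof.* Let $t_d=e_d/e_{d-1}$ for $1\le d\le\bar d$, and let $t_{\bar d+1}=0$. Then $t_1=\Psi(S_0)$. The $e_d$ are elementary symmetric functions of nonnegative numbers. So the $t_d$ are nonincreasing by Newton's inequalities, and $d\,t_d\le t_1$.

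Let $r\le\bar d$ be the largest integer with

$$\sum_{d=1}^r\frac{k^2}{t_d}\le\frac1{8f^2}.\tag{9}$$

By hypothesis $r\ge1$. Either $t_{r+1}=0$, or $r+1\le k$ and (9) fails for $r+1$. In both cases $t_{r+1}\le8k^3f^2$.

Take the sequence from Lemma 3.2. Let $\Phi_d$ be the sum of $v(S')^2/v(S_d)^2$ over the neighbors $S'\subset\Omega$ of $S_d$, so that $\Psi(S_d)\le\Phi_d$. Let $\Phi_d^-$ be the part of this sum in which $S'$ is at distance $d-1$ from $S_0$.

As usual in volume sampling [5], the denominator $v(S_d)^2$ cancels when we take expectations. It remains to count how often each $S'$ occurs. A set at distance $d+1$ from $S_0$ has $(d+1)^2$ neighbors at distance $d$, and every set has at most $k^2$ neighbors in $\Omega$. Thus

$$\mathbf E\,\Phi_d^-\le\frac{k^2}{t_d}\qquad\text{and}\qquad\mathbf E\,\Phi_d\le(d+1)^2t_{d+1}+k^2+\frac{k^2}{t_d}.$$

Since $t_{d+1}=0$ unless $d+1\le k$, it follows that

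$$\mathbf E\sum_{d=1}^r\Phi_d^-\le\frac1{8f^2},\qquad\mathbf E\,\Phi_r\le10k^5f^2,\qquad\mathbf E\sum_{d=1}^r\Phi_d\le k^2t_1+k^3+1\le2k^2t_1.$$

By Markov's inequality, with probability at least $1/4$ all three variables are less than four times these bounds. In that event $v(S_{d-1})^2/v(S_d)^2\le\Phi_d^-<1/(2f^2)$ for $1\le d\le r$, and the remaining claims follow from $\Psi(S_d)\le\Phi_d$. □

An interchange with gain greater than $\sqrt2f$ is admissible under both definitions in §1.1. The following is therefore a way to carry out Algorithm 1.

ALGORITHM 2. A stable sequence of interchanges.

> **while** some pair is admissible for the current set $S$ **do**
> &emsp;**if** $\Psi(S)\ge8k^2f^2$ **then** make the interchanges of Lemma 3.3, with $S_0=S$;
> &emsp;**else** make one greedy interchange;
> &emsp;**endif**;
> **endwhile**;

THEOREM 3.4. *Let $f\ge1$, and start from any factorization (1) with $\det(A_k)>0$. Then Algorithm 2 halts, and*

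$$\rho_t\le\max\{6k^{5/2}\rho_0,\ 100k^4f\}\quad\text{for all }t,\qquad\rho_t\le100k^4f\quad\text{for }t\ge k.$$

*In particular, if it is used as the loop of the incremental algorithm, then (5) holds for every $k$.*

*Proof.* The volume strictly increases, so the algorithm halts. We may assume that it makes an interchange, so that $\rho_0>1$.

We claim that every pass through the loop ends with $\Psi\le288k^5f^2$. In the first branch this follows from Lemma 3.3. In the second, Lemma 3.1 gives $\rho^2\le36k^3f^2$ before the interchange. Afterwards $\rho^2\le288k^3f^2$ by Corollary 2.2, and the claim follows from Lemma 3.1.

Hence $\Psi\le2304k^7f^2$ from the end of the first pass onward, so that

$$\rho^2\le4k(1+2304k^7f^2)\le(100k^4f)^2.$$

The first pass makes at most $k$ interchanges. If it takes the first branch, then $\Psi\le8k^4\rho_0^2$ during it, so that $\rho^2\le36k^5\rho_0^2$. In the incremental algorithm $\rho_0\le\sqrt6f$, which gives the last statement. □

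*Remark 1.* Some polynomial growth is unavoidable. Let $M=(I\ \ cH)$, where $H$ is a Hadamard matrix of order $k$, and start from the columns of $I$, so that $\rho_0=c$. If $c$ is large enough, the loop can halt only at the columns of $cH$. The last interchange then has gain $ck=k\rho_0$, because every entry of $(cH)^{-1}$ has modulus $1/(ck)$.

## 4. Upper bounds for other choices

For arbitrary choices we use only the total increase in volume.

THEOREM 4.1. *If the incremental algorithm makes $\tau$ admissible interchanges for some $k$, then $\rho_\tau\le f\,(6\tau+6)^{(\tau+1)/2}$.*

*Proof.* Append an interchange of gain $\rho_\tau$. The volume has then grown by at least $f^\tau\rho_\tau$, over a distance of at most $\tau+1$. Now apply (8) with $\rho_0\le\sqrt6f$. □

For greedy choices we also use interlacing. It is convenient to number the sets backward.

LEMMA 4.2. *Let $S_N\to S_{N-1}\to\dots\to S_0$ be greedy interchanges with $\rho(S_i)\ge1$ for $i\ge1$. If $1\le j\le s$ and $2s-j\le N$, then*

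$$\prod_{i=1}^s\rho(S_i)\le\left(\frac{10s}{\sqrt j}\right)^s\rho(S_s)^j\prod_{i=s+1}^{2s-j}\rho(S_i).\tag{10}$$

*Proof.* Restrict to $[K,\Omega]$, where $K$ is the intersection and $\Omega$ the union of $S_0,\dots,S_{2s-j}$. In the restricted matrix at most $2s$ columns are selected and at most $2s$ are not. Hence $\sum_r\lambda_r(S_i)\le4s^2\rho(S_i)^2$. Padding the $\lambda_r$ with zeros and using Lemma 2.1, we get

$$\lambda_r(S_s)\le\frac{4s^2\rho(S_s)^2}r\quad(r\le j),\qquad\lambda_{j+u}(S_s)\le\lambda_j(S_{s+u})\le\frac{4s^2\rho(S_{s+u})^2}j\quad(1\le u\le s-j).$$

Call these upper bounds $\Lambda_1,\dots,\Lambda_s$. Each is at least 1. If $d\le s$ is the distance from $S_s$ to $S_0$, then

$$2^{-s}\prod_{i=1}^s\rho(S_i)^2\le\frac{v(S_0)^2}{v(S_s)^2}\le e_d(S_s)\le4^s\lambda_1(S_s)\cdots\lambda_d(S_s)\le4^s\Lambda_1\cdots\Lambda_s.$$

The result follows because $j!\,j^{s-j}\ge(j/e)^s$ and $32e<100$. □

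THEOREM 4.3. *If Algorithm 1 makes $\tau\ge3$ greedy interchanges, then*

$$\rho_\tau\le\rho_0\,\tau^{\frac18\log_2\tau+O(\log\log\tau)}.$$

*Proof.* Choose $t'<t''\le\tau$ to maximize $\rho_{t''}/\rho_{t'}$. We may assume that this ratio exceeds 1. For $t'\le t\le t''$ we then have $1\le\rho_{t'}\le\rho_t\le\rho_{t''}$.

Label the corresponding sets $S_N,\dots,S_1$, where $N\le\tau+1$, and let $S_0$ result from one more greedy interchange. Put

$$q_i=\log_2\frac{\rho(S_i)}{\rho(S_N)}\qquad\text{and}\qquad a_s=\frac1s\sum_{i=1}^sq_i.$$

Then $0\le q_i\le q_1$, and we must bound $q_1$. By Corollary 2.2, $q_i\le q_{i+1}+3/2$. We may therefore assume that $\ell=\lceil\log_2N\rceil\ge4$, and we have

$$q_1\le a_\ell+\tfrac32\ell.\tag{11}$$

For $2s\le N$, the logarithm of (10) gives

$$sa_s\le jq_1+(2sa_{2s}-sa_s)+s\log_2(10s/\sqrt j).$$

With $j=\lceil s/\ell^2\rceil$, this implies

$$a_s\le a_{2s}+\left(\frac1{2\ell^2}+\frac1{2s}\right)q_1+\frac14\log_2s+\frac12\log_2(10\ell).\tag{12}$$

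Apply (12) for $s=\ell,2\ell,4\ell,\dots$ as long as $2s\le N$. There are at most $\ell$ steps. The coefficients of $q_1$ sum to at most $3/(2\ell)$, and the terms $\frac14\log_2s$ sum to at most $\ell^2/8$.

We end at some $s\in(N/2,N]$. There $a_s\le2a_N\le\log_2(2N)$, by (8) applied to $S_N$ and $S_0$. Together with (11), this gives

$$\left(1-\frac3{2\ell}\right)q_1\le\frac{\ell^2}8+\frac\ell2\log_2\ell+O(\ell),$$

and the theorem follows. □

## 5. Lower bounds

Our examples have $C_k=0$, so that the gains are the moduli of the entries of $A_k^{-1}B_k$. An interchange at an entry $p$ of this matrix replaces $p$ by $1/p$, the rest $x$ of its row by $x/p$, the rest $y$ of its column by $-y/p$, and the remaining block $z$ by $z-yx/p$.

Let $W$ be square, with leading $r\times r$ block $W_{11}$. Interchanges at its first $r$ diagonal entries turn it into the *tableau*

$$\mathcal T_r(W)=\begin{pmatrix}W_{11}^{-1}&W_{11}^{-1}W_{12}\\-W_{21}W_{11}^{-1}&\mathcal S_r(W)\end{pmatrix},\qquad\mathcal S_r(W)=W_{22}-W_{21}W_{11}^{-1}W_{12}.$$

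The next *pivot* $\pi_r(W)$ is the $(1,1)$ entry of $\mathcal S_r(W)$.

Let $\beta=9/8$. We call $W$ *ascending* if its $(1,1)$ entry is $\beta$, all its other entries have modulus less than 1, and all its pivots are at least $\beta$. We call it *dominant* if, in addition, each $\pi_r(W)$ exceeds the modulus of every other entry of $\mathcal T_r(W)$.

We use the following concentration inequality [11, Thm. 5.17]. Let $O_1,\dots,O_t$ be independent and Haar distributed on $SO(b)$. Let $\phi$ be a real function of them that is $\Lambda$-Lipschitz for the metric $(\sum_i\|O_i-O_i'\|_F^2)^{1/2}$. Then

$$\Pr(|\phi-\mathbf E\phi|\ge u)\le2\exp\big(-(b-2)u^2/(24\Lambda^2)\big).$$

Given $O(N^3)$ such functions, each with its own $\Lambda$, there is thus a choice of the $O_i$ for which all of them satisfy

$$|\phi-\mathbf E\phi|=O\big(\Lambda\sqrt{(\ln N)/b}\,\big).\tag{13}$$

For $b\ge3$ we also have $\mathbf E\,O_i=0$ and $\mathbf E\,O_iBO_i^T=(\operatorname{tr}B/b)I$ for fixed $B$.

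Throughout, $Z$ is the upper shift matrix of the appropriate order, $L_0=I+\frac12Z^T$, and $U_0=I-\frac12Z$. A *balanced factorization* of a nonsingular matrix with singular value decomposition $W=Q_1\Sigma Q_2^T$ is $W=YX$, where $Y=Q_1\Sigma^{1/2}$ and $X=\Sigma^{1/2}Q_2^T$.

**5.1. Reduction to a tableau.** We first show that the incremental algorithm can be led to any ascending matrix. The construction uses graded blocks of the kind introduced by Kahan [8].

LEMMA 5.1. *Let $W$ be ascending of order $N$, and let $f\ge1$. There is a square matrix $M$ of order $O(N\log2f)$ on which, for some $k$, the incremental algorithm can make $N-1$ admissible interchanges that lead to $\rho\ge f\pi_{N-1}(W)$. If $W$ is dominant, the greedy choice makes these interchanges.*

*Proof.* Let $h\ge2$ be the least integer with $2^{h-1}>\beta f$, and choose $\varphi\in[\frac12,1)$ with $\varphi(1+\varphi)^{h-1}=\beta f$. Let $K_t$ be the $t\times t$ unit upper-triangular matrix with $-\varphi$ everywhere above the diagonal. Then

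$$K_t^{-1}\varphi\mathbf 1=\big(\varphi(1+\varphi)^{t-1},\dots,\varphi(1+\varphi),\varphi\big)^T.\tag{14}$$

Let $\tilde W$ be $W$ with its rows reversed, let $k=hN$, and let

$$M=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{k-1})\begin{pmatrix}I_N\otimes K_h&\ \beta^{-1}\tilde W\otimes\varphi\mathbf 1\end{pmatrix}.$$

Append zero rows to make $M$ square, and scale it so that the stopping tolerance is not met before step $k$.

Apart from the row scaling, the off-diagonal entries have modulus at most $\varphi<1$. So for small $\epsilon$, column pivoting takes the first $k$ columns in order, as long as there is no interchange.

At a step $k'<k$, all the ratios $\gamma_j/\omega_i$ are $O(\epsilon)$ for fixed $N$ and $f$. We bound $A_{k'}^{-1}B_{k'}$ by (14), taking its rows in groups of $h$. In an incomplete group the entries have modulus at most $\beta f/(1+\varphi)<f$. In a complete group they have modulus less than $f$, because the first row of $W$ belongs to the last group. Hence there is no interchange before step $k$.

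At step $k$ we have $C_k=0$. The rows of $A_k^{-1}B_k$ are the rows of $fW$, together with copies of them multiplied by factors $\theta\le2/3$. A copy remains $\theta$ times its original until the original is used as a pivot row. From then on its only nonzero entry is $-\theta$, since later pivots lie in other columns. So the copies never contain a largest entry.

The four blocks of $\mathcal T_r(fW)$ are those of $\mathcal T_r(W)$ multiplied by $1/f$, $1$, $1$, and $f$. The diagonal interchanges are therefore admissible, and they are the unique greedy ones if $W$ is dominant. □

**5.2. Arbitrary interchanges.** Small pivots can repeatedly square the norm of the Schur complement.

THEOREM 5.2. *Let $f\ge1$, and let $N=\tau+1$ be a sufficiently large power of 2. There is a matrix of order $O(\tau\log2f)$ on which the incremental algorithm can make $\tau$ admissible interchanges that lead to $\rho_\tau\ge f\,(\sqrt N/\ln N)^N$.*

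*Proof.* Let $x=\sqrt N/\ln N\ge4$, and start from the $1\times1$ matrix $W_0=(4x^N)$. Given a balanced factorization $W_i=YX$ and an orthogonal matrix $O$, let

$$W_{i+1}=\begin{pmatrix}\beta L_0U_0&\sqrt\beta\,L_0OX\\-\sqrt\beta\,YO^TU_0&0\end{pmatrix}.$$

The first $2^i$ pivots of $W_{i+1}$ equal $\beta$, and the Schur complement that remains is $W_i$. If $\|W_i\|\le4y^2$ with $y\ge4$, then

$$\|W_{i+1}\|\le\tfrac94\beta+3\sqrt\beta\,y\le4y.$$

Hence $\|W_i\|\le4x^{N/2^i}$ as long as $2^i\le N$.

Take $O=I$ except in the last step, which produces a matrix of order $N$. In that step the entries of the off-diagonal blocks are $O(x)$-Lipschitz functions of $O$ with mean zero. By (13) we can make them $o(1)$. Apart from its $(1,1)$ entry, $\beta L_0U_0$ has entries of modulus at most $\frac34\beta<1$.

The resulting matrix is ascending and has last pivot $4x^N$. Now apply Lemma 5.1. □

**5.3. Raising the pivots.** For the greedy choice we need a matrix with small entries, many large pivots, and well-conditioned triangular factors.

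LEMMA 5.3. *Let $N$ be sufficiently large, and let $\kappa=\beta^h\le N^{1/4}$ for an integer $h\ge1$. There is a dominant matrix $P=LDU$ of order $R+N$, where $R\le N^{3/4}$, with the following properties.*

1. *$L$ and $U$ are unit lower and upper triangular, with $\|L\|,\|U\|\le4$ and $\|L^{-1}\|,\|U^{-1}\|\le5$.*
2. *$D$ is diagonal with entries in $[\beta,\kappa]$, and its last $N$ entries equal $\kappa$.*

*If $h=1$, then $R=0$.*

*Proof.* Let $b=2\lceil N^{2/3}\rceil$ and $R=(h-1)b$. We build a matrix from $t=\lceil(R+N)/b\rceil$ blocks of order $b$. Its leading principal submatrix of order $R+N$ inherits all the required properties.

Let $D$ equal $\kappa_iI$ on block $i$, where $\kappa_i=\beta^{\min(i,h)}$. Let $G$ be zero except for the blocks

$$G_{i,i+1}=\sqrt{2\kappa_{i+1}/\kappa_i}\;O_iJO_{i+1}^T,\qquad J=\begin{pmatrix}0&I_{b/2}\\0&0\end{pmatrix},$$

where the $O_i$ are independent Haar matrices. Then $G^2=0$ and $\|G\|\le3/2$. Put

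$$L=L_0(I+G^T)\qquad\text{and}\qquad U=(I-G)U_0.$$

The norm bounds follow, since $(I-G)^{-1}=I+G$.

It remains to prove dominance. Partition all matrices after index $r$, and suppose that $r+1$ lies in block $i$, so that $\pi_r(P)=\kappa_i$. We compute the mean of each part of $\mathcal T_r(P)$.

First,

$$\mathcal S_r(P)=L_0\,\big[(I+G_{22}^T)D_{22}(I-G_{22})\big]\,U_0.$$

Let $\theta$ be the fraction of block $i$ that lies beyond $r$. The bracket has mean $\operatorname{diag}(x_1,x_2,\dots)$, where $x_u$ equals $\kappa_i$ on the rest of block $i$, equals $(1-\theta)\kappa_{i+1}\le\frac98\kappa_i$ on block $i+1$, and is zero afterwards. Thus $\mathbf E\,\mathcal S_r(P)$ is tridiagonal. Its off-diagonal entries are $\pm x_u/2$, and its diagonal entries after the first are $x_u-x_{u-1}/4$. All of these have modulus at most $\frac78\kappa_i$.

Second,

$$P_{11}^{-1}=U_0^{-1}\,\big[(I+G_{11})D_{11}^{-1}(I-G_{11}^T)\big]\,L_0^{-1}.$$

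The bracket has mean $\operatorname{diag}(y_1,y_2,\dots)$. On block $j$ the entries are $(1-\theta_{j+1})/\kappa_j\in[0,\frac89]$, where $\theta_{j+1}$ is the fraction of block $j+1$ among the first $r$ indices. The $(u,u')$ entry of $\mathbf E\,P_{11}^{-1}$ is

$$\sum_{w\ge\max(u,u')}\left(\tfrac12\right)^{w-u}\left(-\tfrac12\right)^{w-u'}y_w.$$

The signs alternate, so its modulus is at most $\frac89\cdot\frac{16}{15}<1$.

Third,

$$P_{11}^{-1}P_{12}=(U_0)_{11}^{-1}(U_0)_{12}-(U_0)_{11}^{-1}(I+G_{11})G_{12}(U_0)_{22}.$$

The first term has entries of modulus at most $1/2$. The second has mean zero, because each block of $G_{12}$ and of $G_{11}G_{12}$ is linear in its leftmost Haar factor. The same argument applies to $P_{21}P_{11}^{-1}$.

Every entry of every tableau is an $O(\kappa)$-Lipschitz function of the $O_i$. Since $\kappa\sqrt{(\ln N)/b}\to0$, (13) lets us place all entries within $1/100$ of their means. Each pivot then dominates its tableau. For $r=0$, the entries other than the pivot have modulus at most $\frac78\beta+\frac1{100}<1$. □

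**5.4. Greedy interchanges.** We now double the order while multiplying the last pivot by nearly $N^{1/4}$. Let $\nu(N)=\sqrt N/\ln N$. Call a dominant matrix $W$ of order $N$ *tame* if

$$\|W^{-1}\|\le30\qquad\text{and}\qquad\|\mathcal S_r(W)\|\le\nu(N)\,\pi_r(W),\quad0\le r<N.\tag{15}$$

LEMMA 5.4. *Let $W$ be tame of sufficiently large order $N$. There is a tame matrix $W'$, of order between $2N$ and $2N+N^{3/4}$, whose last pivot is at least $\sqrt{\nu(N)}/18$ times that of $W$.*

*Proof.* Write $\nu=\nu(N)$. Let $\kappa$ be the largest power of $\beta$ not exceeding $\sqrt\nu/4$, and let $\eta=\kappa/4$, so that $\eta\ge\sqrt\nu/18$. Take $P=LDU$ from Lemma 5.3. Let $W=YX$ be a balanced factorization, so that $\|X\|^2=\|Y\|^2\le\beta\nu$.

Let $E$ consist of $R$ zero rows followed by a Haar matrix $O\in SO(N)$. Then $DE=\kappa E$. Define

$$W'=\begin{pmatrix}L&\\-\frac12YE^T&I\end{pmatrix}\begin{pmatrix}D&\\&\eta W\end{pmatrix}\begin{pmatrix}U&\frac12EX\\&I\end{pmatrix}=\begin{pmatrix}P&\frac\kappa2LEX\\-\frac\kappa2YE^TU&0\end{pmatrix}.$$

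The pivots of $W'$ are those of $P$ followed by those of $\eta W$.

Fix $O$ so that (13) holds, with $b=N$, for all entries of all tableaux of $W'$. Since $\nu\sqrt{(\ln N)/N}\to0$, an entry with Lipschitz constant $O(\nu c)$ is then within $o(c)$ of its mean.

*The first $R+N$ pivots.* Let $r<R+N$, and split $E$ into its first $r$ rows $E_1$ and its remaining rows $E_2$. Then

$$\mathcal S_r(W')=\begin{pmatrix}\mathcal S_r(P)&\frac\kappa2L_{22}E_2X\\-\frac\kappa2YE_2^TU_{22}&\eta\,YE_1^TE_1X\end{pmatrix}.\tag{16}$$

The tableau $\mathcal T_r(W')$ consists of $\mathcal T_r(P)$, the three new blocks in (16), and the blocks $\frac12U_{11}^{-1}E_1X$ and $\frac12YE_1^TL_{11}^{-1}$.

The four blocks that are linear in $O$ have mean zero and $O(\nu)$-Lipschitz entries. Their entries are therefore $o(1)$.

The block $\eta YE_1^TE_1X$ vanishes for $r\le R$. For $r>R$ the pivot is $\kappa$, and this block has mean $\eta\frac{r-R}NW$ and $O(\nu\kappa)$-Lipschitz entries. Its entries thus have modulus at most $(\beta/4+o(1))\kappa$.

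So the pivot dominates, and the case $r=0$ shows that $W'$ is ascending. Moreover, (16) gives

$$\|\mathcal S_r(W')\|\le16\kappa+2\kappa\sqrt{\beta\nu}+\tfrac14\beta\nu\,\pi_r(W')\le\nu\,\pi_r(W').$$

*The last $N$ pivots.* We have

$$\mathcal T_{R+N}(W')=\begin{pmatrix}P^{-1}&\hat X\\\hat Y&\eta W\end{pmatrix},\qquad\hat X=\tfrac12U^{-1}EX,\quad\hat Y=\tfrac12YE^TL^{-1}.$$

Make $s<N$ further interchanges, and partition $W$, the columns of $X$ and $\hat X$, and the rows of $Y$ and $\hat Y$ after index $s$. The Schur complement is $\eta\,\mathcal S_s(W)$, so the second condition in (15) is inherited. The pivot is $\eta\pi$, where $\pi=\pi_s(W)$.

The tableau consists of $\mathcal T_s(\eta W)$, which its pivot dominates because $\eta\ge1$, the four blocks

$$-\eta^{-1}\hat X_1W_{11}^{-1},\qquad\hat X_2-\hat X_1W_{11}^{-1}W_{12},\qquad\eta^{-1}W_{11}^{-1}\hat Y_1,\qquad\hat Y_2-W_{21}W_{11}^{-1}\hat Y_1,\tag{17}$$

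and the block

$$P^{-1}-\eta^{-1}\hat X_1W_{11}^{-1}\hat Y_1.\tag{18}$$

With $V=W^{-1}$, the formula for a block inverse gives

$$W_{11}^{-1}W_{12}=-V_{12}\mathcal S_s(W),\qquad W_{21}W_{11}^{-1}=-\mathcal S_s(W)V_{21},\qquad W_{11}^{-1}=V_{11}-V_{12}\mathcal S_s(W)V_{21}.$$

By (15), all three matrices have norm $O(\nu\pi)$. Also $\|X\|,\|Y\|=O(\eta)$. So the entries of (17) and (18) are $O(\nu\eta\pi)$-Lipschitz, and they lie within $o(\eta\pi)$ of their means.

The blocks (17) have mean zero. Since $Y_1X_1=W_{11}$, we have $\operatorname{tr}(X_1W_{11}^{-1}Y_1)=s\le N$, so the mean of (18) has norm $O(1)$. Hence the pivot dominates.

*The inverse.* Taking $s=N$ gives

$$W'^{-1}=\begin{pmatrix}P^{-1}&\\&0\end{pmatrix}+\frac1\eta\begin{pmatrix}-\hat XW^{-1}\hat Y&-\hat XW^{-1}\\W^{-1}\hat Y&W^{-1}\end{pmatrix}.$$

Because the factorization is balanced, $XW^{-1}Y=I$ and $\|XW^{-1}\|^2=\|W^{-1}Y\|^2=\|W^{-1}\|\le30$. Therefore $\|W'^{-1}\|\le25+O(1/\eta)\le30$. Since $\nu(N)$ is increasing for large $N$, the matrix $W'$ is tame. □

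THEOREM 5.5. *For every $f\ge1$ and every sufficiently large $\tau$, there is a matrix of order $O(\tau\log2f)$ on which the incremental algorithm with greedy interchanges reaches*

$$\rho\ge f\,\tau^{\frac18\log_2\tau-O(\log\log\tau)}$$

*within $\tau$ interchanges for a single value of $k$.*

*Proof.* For a sufficiently large constant $N_0$, Lemma 5.3 with $h=1$ gives a tame matrix of order $N_0$. Applying Lemma 5.4 repeatedly gives tame matrices $W_i$ of orders $N_i$, where $2N_i\le N_{i+1}\le2N_i+N_i^{3/4}$. Thus $N_i=\Theta(2^i)$.

The binary logarithm of the last pivot of $W_i$ is at least

$$\sum_{j<i}\left(\tfrac14\log_2N_j-\tfrac12\log_2\ln N_j-\log_218\right)=\frac{i^2}8-O(i\log i).$$

Take the largest $i$ with $N_i\le\tau+1$, so that $i=\log_2\tau-O(1)$, and apply Lemma 5.1. □

*Remark 2.* All the comparisons made in this run are strict. The same growth therefore occurs on an open set of matrices, and in particular on matrices of full rank.

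## 6. Some extensions

Theorem 4.3 uses only that $F$ and its restrictions are stable. Restriction amounts to differentiating in some variables and setting others to zero, and both operations preserve stability. The theorem therefore holds for complex matrices. It also holds for greedy local search on any strongly Rayleigh distribution on $k$-sets, with $v(S)^2$ taken to be the probability of $S$.

Two questions about Theorem 3.4 remain. The first is the best exponent: for an arbitrary starting set, the factor that multiplies $\rho_0$ lies between $k$ (when a Hadamard matrix of that order exists) and $6k^{5/2}$. The second is whether admissible interchanges with polynomial growth can be selected at a cost comparable to that of the factorization. Theorem 5.5 shows that any such rule must sometimes decline the interchange with the largest gain.
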